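# A short convergence proof for the inertial proximal point method for differences of monotone vector fields in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrade, Lopes and Souza introduced an inertial proximal point method for the difference of two everywhere defined maximal monotone vector fields in a finite dimensional Hadamard manifold. We give short proofs of their partial and full convergence theorems for this problem, under weaker hypotheses. If the proximal parameters stay in a compact subinterval of $(0,\infty)$ and the step lengths tend to zero, then every cluster point is a solution. If the parameters are summable and the ratio of step length to parameter tends to zero, then the whole sequence converges to a solution. We also show that the inequality assumed in the original partial convergence theorem, in order to force vanishing steps, can never hold, and that boundedness of the iterates alone does not suffice.

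**Keywords** Variational inclusion · Inertial proximal point method · Monotone vector fields · Hadamard manifolds

**Mathematics Subject Classification** 65K05 · 47H05 · 90C48

## 1 Introduction

Let $A$ and $B$ be maximal monotone vector fields defined on the whole of a finite dimensional Hadamard manifold $M$. We consider the inclusion

$$0\in A(x)-B(x), \tag{1}$$

whose solutions are called critical points of $A-B$. For $B=0$ this is the classical problem of finding a zero of a monotone operator. For subdifferentials it is the optimality condition for a difference of convex (DC) functions.

The proximal point method goes back to Martinet [2] and Rockafellar [3]. In Hadamard manifolds it was developed by Ferreira and Oliveira [4] for convex functions, by Li, López and Martín-Márquez [5] for monotone vector fields, and by Souza and Oliveira [6] for DC functions. Following the inertial approach of Alvarez and Attouch [7], Andrade, Lopes and Souza [1] proposed a method for (1).

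The main result of [1] is its Theorem 1. It says that the cluster points of a bounded sequence of iterates are critical, provided that one field is strongly monotone, the proximal parameters are bounded away from zero and infinity, and a certain inequality, (9) below, holds. A second result [1, Theorem 3] gives full convergence for summable parameters, under a Lipschitz condition on $B$ and a condition on the step lengths. Its proof uses resolvent theory, a quasi-Fejér argument and a long parallel transport computation.

Our aim is to obtain both theorems from one observation. Each iteration produces an element of $A(x^{k+1})$ and, up to the inertial term, an element of $B(x^k)$. These are the values of a single smooth vector field at $x^{k+1}$ and at $x^k$, so they are close when the step is short. In this way the first theorem needs only vanishing steps, with neither boundedness nor strong monotonicity. The second needs neither the Lipschitz condition, nor strong monotonicity, nor the prior existence of a solution.

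One point about [1, Theorem 1] needs to be stated plainly. The inequality (9) is incompatible with the other hypotheses, so the theorem is vacuous when read literally. In [1], the inequality serves only to conclude that the steps tend to zero, and the rest of the proof starts from that property. We prove the literal statement and also the non-vacuous one, in which vanishing steps are the hypothesis. Section 5 shows that this hypothesis cannot be dropped.

Several ingredients are known. Passing to a subsequence and using maximality is the scheme of [1, 5, 6]. Lemma 1 is a known property of maximal monotone fields (see [5], and [8] for local boundedness in linear spaces), which we prove by the usual normalization argument. The estimate in Proposition 1 comes from [1, Propositions 5 and 6], and we shorten its derivation to one application of strong monotonicity. A Lipschitz estimate like (5) is used for a related minimization method by Amaral et al. [9, proof of Lemma 5.1].

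Section 2 fixes the notation and Section 3 recalls the method. Section 4 contains the convergence proofs. Section 5, which those proofs do not use, examines the hypothesis on the steps. Section 6 concludes.

## 2 Notation and basic concepts

Throughout, $M$ is an $n$-dimensional Hadamard manifold with distance $d$, and $P_{p,q}:T_qM\to T_pM$ is parallel transport along the geodesic segment joining $q$ to $p$. We use the following textbook facts; see [10]. The manifold $M$ is diffeomorphic to $\mathbb R^n$, its closed balls are compact and geodesically convex, and the map $(p,y)\mapsto\exp_p^{-1}y$ is smooth. Moreover, $\|\exp_p^{-1}q\|=d(p,q)$, $P_{p,q}\exp_q^{-1}p=-\exp_p^{-1}q$, and

$$d^2(p,y)+d^2(p,q)-2\langle\exp_p^{-1}y,\exp_p^{-1}q\rangle\le d^2(q,y),\qquad p,q,y\in M. \tag{2}$$

**Definition 1** Let $\alpha\ge0$. A multivalued vector field $T$ is *$\alpha$-strongly monotone* if

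$$\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le-\alpha\, d^2(p,q)\qquad\text{whenever } u\in T(p),\ v\in T(q). \tag{3}$$

For $\alpha=0$ it is called *monotone*. A monotone field with nonempty values is *maximal* if every $u\in T_pM$ that satisfies (3) with $\alpha=0$, for all $q\in M$ and $v\in T(q)$, belongs to $T(p)$.

The constants $\alpha$ add when fields are added. The left side of (3) equals $\langle u-P_{p,q}v,\exp_p^{-1}q\rangle$, so the Cauchy–Schwarz inequality gives

$$\alpha\, d(p,q)\le\|P_{p,q}v-u\|. \tag{4}$$

Adding (2) to the same inequality with $p$ and $q$ interchanged shows that the field $p\mapsto-\exp_p^{-1}y$ is $1$-strongly monotone.

Since $M$ is diffeomorphic to $\mathbb R^n$, it has a smooth global orthonormal frame. We fix one and use it to identify every tangent space isometrically with $\mathbb R^n$. Limits and differences of vectors at different points are understood in this sense. Then $(p,y)\mapsto\exp_p^{-1}y$ is a smooth map into $\mathbb R^n$. By the mean value inequality along geodesic segments, each closed ball $K$ has a constant $C$ such that

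$$\|\exp_p^{-1}y-\exp_q^{-1}y\|\le C\,d(p,q),\qquad p,q,y\in K. \tag{5}$$

**Lemma 1** *Let $T$ be maximal monotone with nonempty values. If $p_j\to p$ and $v_j\in T(p_j)$, then $\{v_j\}$ is bounded and its cluster points belong to $T(p)$.*

*Proof* For all $z\in M$ and $u\in T(z)$,

$$\langle v_j,\exp_{p_j}^{-1}z\rangle+\langle u,\exp_z^{-1}p_j\rangle\le0 .$$

Passing to the limit and using maximality shows that cluster points belong to $T(p)$. If $\{v_j\}$ is unbounded, then along a subsequence $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to e$ with $\|e\|=1$. Take $z=\exp_pe$, fix $u\in T(z)$ and divide the inequality by $\|v_j\|$. The limit reads $1\le0$, a contradiction. □

## 3 The inertial proximal point method

From now on, $A$ and $B$ are maximal monotone with nonempty values, and

$$S=\{x\in M:\ A(x)\cap B(x)\ne\varnothing\}$$

is the set of critical points. We fix constants $\rho,b>0$. Strong monotonicity is assumed only where stated.

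**Inertial proximal point method (IPPM) [1]**

**Step 1:** Choose $x^0=x^{-1}\in M$ and parameters $\gamma_k\in[0,\rho/2)$, $\mu_k\in(0,b]$.

**Step 2:** Choose $w^k\in B(x^k)$, and put $d^k=\gamma_k\exp_{x^k}^{-1}x^{k-1}$ and $y^k=\exp_{x^k}\mu_k(w^k+d^k)$.

**Step 3:** Find $x^{k+1}$ with $\mu_k^{-1}\exp_{x^{k+1}}^{-1}y^k\in A(x^{k+1})$. Stop if $x^{k+1}=x^k$ and $d^k=0$. Otherwise increase $k$ and go to Step 2.

If the method stops, then $w^k\in A(x^k)\cap B(x^k)$. We therefore consider an arbitrary infinite sequence generated by it, and write

$$s_k=d(x^{k+1},x^k),\qquad \sigma=\limsup_{k\to\infty}s_k,\qquad V_k(x)=\mu_k^{-1}\exp_x^{-1}y^k .$$

In this notation, Steps 2 and 3 give

$$V_k(x^k)=w^k+d^k,\qquad V_k(x^{k+1})\in A(x^{k+1}),\qquad \|d^k\|\le\tfrac{\rho}{2}\,s_{k-1}. \tag{6}$$

## 4 Convergence analysis

The hypothesis of [1, Theorem 1] involves a constant $L$ such that, for all large $k$,

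$$\|P_{x^k,x^{k+1}}u-v\|\le L\qquad\text{for all } v\in A(x^k),\ u\in B(x^{k+1}). \tag{7}$$

The first proposition is needed only to deal with that hypothesis.

**Proposition 1** *Suppose that $\{x^k\}$ is bounded, that $A$ or $B$ is $\rho$-strongly monotone, and that $L$ satisfies (7). Then $\left(\frac\rho2+\frac1b\right)\sigma\le L$.*

*Proof* Take $v\in A(x^k)$ and $u\in B(x^{k+1})$. The field $A+B-V_k$ is $(\rho+1/\mu_k)$-strongly monotone. By (6), it contains $v-d^k$ at $x^k$ and $u$ at $x^{k+1}$. Hence (4) gives, for large $k$,

$$\left(\rho+\tfrac1b\right)s_k\le\|P_{x^k,x^{k+1}}u-v+d^k\|\le L+\tfrac\rho2\,s_{k-1}.$$

Since $\sigma$ is finite, taking upper limits proves the claim. □

The second proposition is the criterion behind both convergence theorems.

**Proposition 2** *Suppose that, along an infinite set of indices, $x^k\to\bar x$, $s_k/\mu_k\to0$ and $d^k\to0$. Then $\bar x\in S$.*

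*Proof* We use only indices from this set. Since $\mu_k\le b$, we have $s_k\to0$ and so $x^{k+1}\to\bar x$. By Lemma 1, after passing to a subsequence, $w^k\to w\in B(\bar x)$. The distances $d(x^k,y^k)=\mu_k\|w^k+d^k\|$ are then bounded, so all the points $x^k$, $x^{k+1}$, $y^k$ lie in one closed ball. By (5) and (6),

$$\|V_k(x^{k+1})-w^k-d^k\|=\|V_k(x^{k+1})-V_k(x^k)\|\le C\,\frac{s_k}{\mu_k}\to0. \tag{8}$$

Thus the vectors $V_k(x^{k+1})\in A(x^{k+1})$ converge to $w$, and Lemma 1 gives $w\in A(\bar x)$. □

### 4.1 Partial convergence analysis

**Theorem 1** *Let $0<a\le\mu_k\le b$ for all $k$. Every cluster point of $\{x^k\}$ is a critical point of $A-B$ under either of the following hypotheses:*

*(i) $d(x^{k+1},x^k)\to0$;*

*(ii) $\{x^k\}$ is bounded, $A$ or $B$ is $\rho$-strongly monotone, and some $L$ as in (7) satisfies*

$$\left(\tfrac\rho2+\tfrac1b\right)\sigma>L. \tag{9}$$

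*Proof* Under (i), we have $s_k/\mu_k\le s_k/a\to0$ and $\|d^k\|\le\frac\rho2s_{k-1}\to0$. So Proposition 2 applies to every convergent subsequence. By Proposition 1, case (ii) does not occur. □

**Remark 1** Case (ii) is [1, Theorem 1] as stated, with (9) being condition (21) of that paper. Case (i) is the statement that its proof addresses, here without boundedness or strong monotonicity. It is suggested in [1, Remark 6] that (9) can be arranged by adding the same strongly monotone field to $A$ and $B$. This is not possible, because Proposition 1 applies to the modified pair as well.

### 4.2 Sufficient condition for full convergence

**Theorem 2** *If $\sum_k\mu_k<\infty$ and $d(x^{k+1},x^k)/\mu_k\to0$, then $\{x^k\}$ converges to a critical point of $A-B$.*

*Proof* For large $k$ we have $s_k\le\mu_k$, so $\sum_ks_k<\infty$. Hence $\{x^k\}$ is a Cauchy sequence and has a limit $\bar x$. Also $d^k\to0$ by (6), and Proposition 2 gives $\bar x\in S$. □

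**Remark 2** The two hypotheses are (A2) and (A3\*) of [1]. Thus Theorem 2 contains [1, Theorem 3], which assumes in addition that $B$ is Lipschitz, that $A$ or $B$ is strongly monotone, and that $S\neq\varnothing$. The estimate (8) replaces the computation (28)–(31) in [1]. That computation uses the identity $P_{y,q}P_{q,p}=P_{y,p}$, which in general fails on a curved manifold when the three points are not on one geodesic. No transports are composed here.

## 5 Sharpness of the hypothesis on the steps

We first show that (9) cannot simply be deleted from Theorem 1(ii), however large $\rho$ is.

**Example 1** Let $M=\mathbb C\cong\mathbb R^2$, $A(x)=(\rho-\mathrm i)x$ and $B(x)=(\rho+\mathrm i)x$. Both fields are continuous and $\rho$-strongly monotone, hence maximal, and $S=\{0\}$. With $\gamma_k=0$ and $x^0=1$, IPPM becomes

$$x^{k+1}=\frac{1+\mu_k\rho+\mathrm i\mu_k}{1+\mu_k\rho-\mathrm i\mu_k}\;x^k .$$

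The multiplier has modulus one and differs from $1$. For every choice of $\{\mu_k\}$, the method therefore runs forever on the unit circle. The sequence is bounded and none of its cluster points is critical.

For single-valued fields, and under the remaining assumptions of [1, Theorem 1], hypothesis (i) is necessary as well as sufficient.

**Proposition 3** *Suppose that $A$ and $B$ are single-valued, that one of them is $\rho$-strongly monotone, and that $\{x^k\}$ is bounded. If every cluster point of $\{x^k\}$ is critical, then $d(x^{k+1},x^k)\to0$.*

*Proof* By Lemma 1, $A$ and $B$ are continuous. Every subsequence of $\{x^k\}$ has a further subsequence converging to a point of $S$, so $\varepsilon_k=\|A(x^k)-B(x^k)\|\to0$. Let $T\in\{A,B\}$ be $\rho$-strongly monotone. By (6), the field $T-V_k$ takes the value $T(x^k)-B(x^k)-d^k$ at $x^k$ and the value $T(x^{k+1})-A(x^{k+1})$ at $x^{k+1}$. It is $(\rho+1/\mu_k)$-strongly monotone, so (4) gives

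$$\left(\rho+\tfrac1b\right)s_k\le\varepsilon_k+\varepsilon_{k+1}+\tfrac\rho2\,s_{k-1}.$$

Since $\sigma$ is finite, taking upper limits yields $\sigma=0$. □

## 6 Conclusions

Theorems 1 and 3 of [1] follow, under weaker hypotheses, from the estimate (8) and an elementary compactness lemma. The inequality assumed in the first of them is never satisfied, and the appropriate replacement is that the step lengths tend to zero. For single-valued fields, with the other assumptions of that theorem in force, this replacement is equivalent to the conclusion.
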